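\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}

\title[Population histories and mixtures on species trees]{Identifiability of population histories and substitution mixtures on species trees from genomic site patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\maketitle

\begin{abstract}
Site pattern frequencies in genomic sequences are known to determine the topology of an ultrametric species tree, even if population sizes change with time and substitution processes differ across the genome. We prove that, when arbitrarily many individuals are sampled from each species, they determine those population sizes and substitution processes as well. For one substitution process and a molecular clock, the joint frequency spectrum of two species determines both mutation-scaled population size histories back to the split, with no parametric assumption. This is false under the infinite-sites model. With more species, an unknown distribution of rate matrices across the genome is also determined, together with the history of every population below the root. Given outgroups, the same holds for the ingroup with no clock. Linkage between sites is not used.
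\end{abstract}

\section{Introduction}\label{sec:intro}

We show in this work that concatenated genomic data determine far more than a species tree topology. Allman, Long, and Rhodes \cite{ALR19} introduced the \emph{mixture of coalescent mixtures}, in which every population on a species tree has its own time-varying size and every site draws its own substitution process. They identified the topology when the tree is ultrametric, leaving all other parameters unknown, and showed that their log-det method fails for mixtures when it is not. We prove that site pattern frequencies for population samples of unbounded size identify:
\begin{itemize}
\item the length in coalescent units of every edge below the root;
\item the whole mutation-scaled population size history on each such edge, as a measurable function;
\item the distribution of rate matrices across the genome, which need not be discrete or parametric.
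\end{itemize}
For DNA on an ultrametric tree, three species suffice under an arbitrary distribution of rates across sites, and twelve under a general distribution of time-reversible matrices (Theorem \ref{thm:ultra}). If outgroups are available, neither ultrametricity nor reversibility is needed (Theorem \ref{thm:nonultra}). The results hold at every parameter value satisfying the regularity conditions of Section \ref{sec:defs}. The history of the population above the root is not addressed.

The arguments have two parts. For a single substitution process, we replace the $k\times k$ array behind the log-det distance by the joint frequency spectrum of $n$ individuals from each of two species. As in \cite{ALR19}, a positive definite quadratic form controls this array. Its normalized log-determinant converges to the distance between the species in coalescent units. The polynomials orthogonal with respect to it yield, up to exponentially small errors, a Laplace transform of the population history. For a mixture, we use the rare variants in very large samples from a few species to isolate one class of sites at a time.

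\smallskip

Earlier identifiability results for coalescent mixtures mostly concern topologies, with one sequence per taxon. These include the results for SVDQuartets \cite{CK15,LK19}, METAL \cite{DNR15}, and the log-det distance on trees and networks \cite{ALR19,ABR22}. The symmetry models of \cite{ALR23} allow arbitrary mixtures on ultrametric trees, but have numerical parameters that cannot all be identified from such data. CASTER \cite{CASTER} allows rates to vary across both sites and lineages, for particular substitution models or with pairs of linked sites. Numerical parameters have been identified in finite-dimensional models: speciation times under the Jukes--Cantor model with a constant population size \cite{KLC24}, and edge lengths in a model without mutation below the root \cite{RC14}. Even without a coalescent, an unrestricted distribution of rates can make the topology unidentifiable when there is no clock \cite{SSH94}. Positive results there bound the number of classes \cite{RS12} or use many taxa \cite{MR13}.

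In population genetics, the basic result on arbitrary size histories is negative. Myers, Fefferman, and Patterson \cite{MFP08} proved that under the infinite-sites model, distinct histories can give the same frequency spectrum for every sample size. Bhaskar and Song \cite{BS14} recovered identifiability by restricting to piecewise parametric families. The obstruction is M\"untz's theorem: the spectrum gives a Laplace transform only at the points $\binom n2$, and these are too sparse. It persists for the joint spectrum of two species (Remark \ref{rem:infsites}). We show that recurrent mutation, together with a second species, gives access to the \emph{differences} $\binom n2-\binom{n-1}2=n-1$, which are dense enough. We know of no earlier result identifying unrestricted size histories from single-site data with a single mutation rate.

Several ideas we use come from elsewhere. Reducing demographic identifiability to a Laplace transform is due to \cite{MFP08,BS14}. Recovering a function on an interval from a transform known up to exponential error is classical, and plays a similar role in inverse spectral theory \cite{Simon99}. That rare variants measure mutation rates is well known \cite{Messer09}, and their large-sample distribution under recurrent mutation was studied by Wakeley et al.\ \cite{WFKS23}. We prove the uniform version that we need. Removing mixture components in order of their tail behavior goes back to Teicher \cite{Teicher63}, and sorting sites by rate before building a tree is the approach of \cite{MR13}.

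\medskip

Section \ref{sec:defs} defines the models, and Section \ref{sec:lemmas} gives two general lemmas. Section \ref{sec:spectra} treats a single substitution process. Section \ref{sec:rare} shows how rare variants separate the classes of a mixture. The main theorems follow in Section \ref{sec:ultra} for ultrametric species trees and in Section \ref{sec:nonultra} for general ones. Section \ref{sec:disc} discusses their limits.

\section{Definitions and basic lemmas}\label{sec:defs}

Throughout, $c$ and $C$ denote positive constants whose values may change from line to line. A dot denotes a time derivative. When two choices of parameters are compared, bars mark the second.

\subsection{Coalescent process and substitution model}

Let $\sigma$ be a rooted binary species tree on a set $X$ of at least two taxa. Each edge $e$ is a population, of size $N_e(g)$ at $g$ generations above its child node. Two lineages in $e$ coalesce at rate $1/N_e(g)$. Along each lineage, substitutions among $k\ge2$ bases occur with a rate matrix $R_e(g)$ per generation. Any number of haploid individuals may be sampled from each taxon, and each site has its own gene tree. As noted in \cite{ALR19}, grouping sites into genes does not change the expected pattern frequencies.

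We measure time on $e$ in coalescent units, $t=\int_0^g N_e^{-1}$, and let $\tau_e\in(0,\infty)$ be the length of $e$ on this scale. The \emph{history} of $e$ is the matrix function
$$\Theta_e(t)=N_e(g)R_e(g),\qquad 0\le t\le\tau_e .$$
We assume that its off-diagonal entries are measurable, bounded, and bounded away from zero. No stationarity or reversibility is assumed.

Site patterns depend on $N_e$ and $R_e$ only through $\tau_e$ and $\Theta_e$, so these are all one can hope to identify. The usual calibration converts them to natural units. If the total rate $-\tr R_e(g)$ is known, then the equation $\int_0^g\tr R_e=\int_0^t\tr\Theta_e$ gives $g$ as a function of $t$, and $N_e=dg/dt$.

\subsection{Base frequencies in populations}

Let $\Delta$ be the simplex of probability row vectors $q=(q_1,\dots,q_k)$, and $A_n$ the space of polynomial functions on $\Delta$ of degree at most $n$. For a rate matrix $\Theta$, let
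$$\cL_\Theta=\frac12\sum_{i,l}q_i(\delta_{il}-q_l)\partial_i\partial_l+\sum_l(q\Theta)_l\,\partial_l .$$
This operator preserves each $A_n$, and acts on monomials by
\begin{equation}\label{eq:gen}
\cL_\Theta q^\beta=\sum_i\binom{\beta_i}2q^{\beta-e_i}-\binom{|\beta|}2q^\beta+\sum_{i,l}\beta_l\Theta_{il}\,q^{\beta-e_l+e_i}.
\end{equation}
The first two terms describe coalescence and the last describes substitution. For an edge $e$, define $T_e(t)$ on each $A_n$ by $\dot T_e=\cL_{\Theta_e(t)}T_e$ and $T_e(0)=I$, and let $T_e=T_e(\tau_e)$. Then $T_eq^\beta$ is the probability that $|\beta|$ lineages at the bottom of $e$ show a given pattern with base counts $\beta$, if their ancestors at the top have bases drawn independently from $q$.

By the standard duality between the coalescent and the Wright--Fisher diffusion \cite{EK86}, site patterns can thus be generated as follows. Random frequency vectors $q_v\in\Delta$ at the nodes form a Markov process down $\sigma$, with
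$$\E[f(q_v)\mid q_w]=(T_ef)(q_w)\quad\text{for an edge $e$ from $w$ to its child $v$.}$$
Individuals from taxon $a$ then draw their bases independently from $q_a$. The operator $T_e$ extends to a contraction of $C(\Delta)$. It is invertible on each $A_n$, so it has dense range in $C(\Delta)$.

Call a probability measure on $\Delta$ \emph{thick} if it gives mass at least $c\varepsilon^C$ to every ball of radius $\varepsilon\le1$ centered in $\Delta$.

\begin{lemma}\label{lem:thick}
The distribution of the frequency vector at the bottom of an edge is thick, whatever its distribution at the top.
\end{lemma}

\begin{proof}
Sample $n>k$ lineages at the bottom, and let $S$ be the time at which their ancestors first number $k$. Consider the event that $S\le\tau/2$, the total branch length below $S$ is at most $C\log n$, and there is no coalescence between $S$ and $\tau$. Since $S$ is bounded by a convergent sum of independent exponential variables, and the mean branch length is $O(\log n)$, this event has probability at least $c$ if $C$ is large.

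Independently of the coalescence times, the sizes of the $k$ ancestral families, in random order, are uniform on the compositions of $n$ into $k$ positive parts \cite{Kingman82}. Given a genealogy in our event, the ancestors at time $S$ carry the bases $1,\dots,k$ in that order with probability at least $c$. No later substitution occurs with probability at least $n^{-C}$. Hence every vector $\alpha$ of positive base counts has probability at least $cn^{-C}$.

Given $q\in\Delta$ and small $\varepsilon$, take $n=\lceil\varepsilon^{-3}\rceil$ and such an $\alpha$ with $\|\alpha/n-q\|_\infty\le\varepsilon/2$. By Hoeffding's inequality, frequency vectors farther than $\varepsilon$ from $q$ contribute at most $2e^{-n\varepsilon^2/2}$ to the probability of $\alpha$. The claim follows.
\end{proof}

Write $\|f\|_\Sigma$ for the maximum of $|f|$ on a simplex $\Sigma$. Markov's polynomial inequality \cite{Wil74} states that for $f$ of degree at most $n$, each partial derivative in affine coordinates satisfies
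\begin{equation}\label{eq:markov}
\|\partial f\|_\Sigma\le Cn^2\|f\|_\Sigma ,
\end{equation}
with $C$ depending only on $\Sigma$. So $|f|$ is at least half its maximum on a ball of radius $c/n^2$. For a thick measure $\rho$ it follows that
\begin{equation}\label{eq:L2}
\|f\|_\Delta\le Cn^C\|f\|_{L^2(\rho)},\qquad f\in A_n .
\end{equation}

\subsection{One class of sites, and mixtures of classes}\label{subsec:models}

A \emph{coalescent mixture} consists of $\sigma$, the lengths $\tau_e$, the histories $\Theta_e$, and any thick distribution for the frequency vector at the root. By Lemma \ref{lem:thick}, the distribution at every node is then thick. The usual model, with an infinite population edge above the root, is a special case: apply the lemma to an initial stretch of that edge. A coalescent mixture \emph{satisfies a clock} if $\int\tr\Theta\,dt$ is the same along all paths from the root to a leaf.

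In a \emph{mixture of coalescent mixtures}, or simply a \emph{mixture}, each site first draws a class. We index classes by their present-day rate matrices $Q$, which have positive off-diagonal entries and an arbitrary probability distribution $\nu$. All classes share $\sigma$ and the $\tau_e$. Class $Q$ has its own histories $\Theta^Q_e$ and root distribution, depending measurably on $Q$. With $r=-Q_{11}$ as a measure of the speed of the class, we assume there are positive constants $K$ and $c_a$, $a\in X$, such that for all classes:
\begin{enumerate}
\item[(M1)] the off-diagonal entries of every $\Theta_e^Q(t)$ lie in $[r/K,Kr]$;
\item[(M2)] on the pendant edge to $a$, the entries of $\Theta^Q_a(t)-c_aQ$ are at most $Krt$ in absolute value.
\end{enumerate}
Thus $c_a$ is the present-day size of population $a$, times any taxon-specific rate factor. The speed $r$ may range over all of $(0,\infty)$. Away from the present, the histories of different classes need not be related beyond (M1).

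The finite mixture $\mathcal M$ of \cite{ALR19} is of this form under mild conditions. Its rate matrices must have positive off-diagonal entries, and distinct classes must have distinct matrices at the present. Its population and rate functions must be locally bounded, locally bounded away from zero, and Lipschitz near the present. Non-ultrametric versions of $\mathcal M$ are included too.

Call a mixture \emph{$m$-determined} if $Q$ is determined by its first $m$ rows on a Borel set of full $\nu$-measure. Every mixture is $k$-determined. A single matrix scaled by an arbitrary distribution of rates, such as a gamma distribution, is $1$-determined. So is a finite set of matrices with non-proportional first rows, each scaled by its own distribution of rates.

\subsection{Identifiability}

Site pattern probabilities are the mixed moments of $(q_a)_{a\in X}$. Knowing them for all sample sizes is therefore the same as knowing the joint distribution $P$ of these vectors. A feature is \emph{identifiable} in a model if any two parameter choices from that model with the same $P$ agree on it. Histories are identified up to null sets of times, and classes up to $\nu$-null sets. Multiplying all $Q$ by a constant and dividing the $c_a$ by it changes nothing, so $\nu$ can only be identified up to this rescaling.

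\section{An analytic lemma and an algebraic lemma}\label{sec:lemmas}

The first lemma is classical, and we recall Phragm\'en's short proof.

\begin{lemma}\label{lem:laplace}
Let $\lambda$ be a finite signed measure on $[0,\infty)$, and let $\delta,s_0>0$. If
$\int e^{-sy}\,d\lambda(y)=O(s^Ce^{-\delta s})$
as $s\to\infty$ through integer multiples of $s_0$, then $\lambda$ vanishes on $[0,\delta)$.
\end{lemma}

\begin{proof}
Let $y_0<\delta'<\delta$, where $y_0>0$ is not an atom of $\lambda$. Then
$$\int\left(1-\exp(-e^{s(y_0-y)})\right)d\lambda(y)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}e^{jsy_0}\int e^{-jsy}\,d\lambda(y).$$
The left side tends to $\lambda([0,y_0))$. The right side is at most $C(\exp(e^{-s(\delta'-y_0)})-1)$ in absolute value, which tends to $0$.
\end{proof}

The second lemma compares operators that are small in different norms. Let $H_n$ be the space of homogeneous polynomials of degree $n$ in $z=(z_1,\dots,z_{k-1})$. A simplex $\Sigma\subset\R^{k-1}$ with interior gives a norm on $H_n$,
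$$|h|_\Sigma=\min\{\|h+g\|_\Sigma:\deg g<n\}.$$
For fixed $j$, call a sequence of linear maps $H_n\to H_{n-j}$ \emph{$\Sigma$-tame} if their operator norms are $O(n^C)$. Sums and compositions of tame sequences are tame. Multiplication by $z_i$ is $\Sigma$-tame for every $\Sigma$, and by \eqref{eq:markov} so is $\partial_i$.

The norms for two simplices can differ by factors exponential in $n$. We avoid this loss by using traces, which do not depend on a norm.

\begin{lemma}\label{lem:trace}
Let $j\in\{1,2\}$ and $D_n=\sum_{i,l}b_n^{il}(z)\partial_i\partial_l$, with $b^{il}_n=b_n^{li}\in H_{2-j}$. Suppose that as maps $H_n\to H_{n-j}$,
$$D_n=\varepsilon_n(S_n-\bar S_n),$$
where $\varepsilon_n>0$, $S_n$ is $\Sigma$-tame, and $\bar S_n$ is $\bar\Sigma$-tame. Then all coefficients of the $b_n^{il}$ are $O(n^C\varepsilon_n)$.
\end{lemma}

\begin{proof}
Let $B_n$ be the largest absolute value of these coefficients. Use the inner product $\langle f,g\rangle=(f(\partial)g)(0)$. It is invariant under orthogonal changes of variables, monomials are orthogonal with $\langle z^\beta,z^\beta\rangle=\beta!$, and $z_i$ is adjoint to $\partial_i$. So $D_n^*=\sum z_iz_l\,b^{il}_n(\partial)$ has operator norm $O(n^CB_n)$ for both $\Sigma$ and $\bar\Sigma$. In any norm, a trace is at most the dimension times the operator norm. Therefore
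$$\tr(D_n^*D_n)=\varepsilon_n\left(\tr(D_n^*S_n)-\tr(D_n^*\bar S_n)\right)=O(n^C\varepsilon_nB_n).$$

For a unit vector $\omega$, let $\ell=\omega\cdot z$ and $b_\omega=\sum\omega_i\omega_lb_n^{il}$, so that $D_n\ell^n=n(n-1)\ell^{n-2}b_\omega$. Rotating so that $\ell=z_1$ shows that, in the inner product norm, $\|\ell^n\|^2=n!$ and $\|\ell^{n-2}b_\omega\|^2\ge(n-2)!\,\|b_\omega\|^2$. Hence
$$\tr(D_n^*D_n)\ge\max_\omega\frac{\|D_n\ell^n\|^2}{\|\ell^n\|^2}\ge\max_\omega\|b_\omega\|^2\ge cB_n^2 .$$
The two estimates give the claim.
\end{proof}

\section{Joint frequency spectra under a coalescent mixture}\label{sec:spectra}

In this section there is a single class. We use $z=(q_1,\dots,q_{k-1})$ as coordinates on the affine hull of $\Delta$.

For taxa $a,b$, let $T_a$ and $T_b$ be the operators for the paths up to $v=\MRCA(a,b)$, and $\rho$ the distribution of $q_v$. Then
\begin{equation}\label{eq:pair}
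\E[f(q_a)g(q_b)]=\int(T_af)(T_bg)\,d\rho .
\end{equation}
The \emph{joint frequency spectrum} $F^{(n)}_{ab}$ is the square matrix whose $(\alpha,\beta)$ entry is the probability that samples of size $n$ from $a$ and $b$ have base counts $\alpha$ and $\beta$. For $n=1$ this is the array used in the log-det distance.

\begin{lemma}\label{lem:logdet}
The length in coalescent units of the path from $a$ to $b$ is
$$\tau_{ab}=\lim_{n\to\infty}\frac{-\log\det F^{(n)}_{ab}}{\binom k2\binom{n+k-1}{k+1}} .$$
\end{lemma}

\begin{proof}
The polynomials $\binom n\alpha q^\alpha$, $|\alpha|=n$, form a basis of $A_n$. If $G$ is their Gram matrix in $L^2(\rho)$, then by \eqref{eq:pair}
$$\det F_{ab}^{(n)}=\det(T_a|_{A_n})\,\det G\,\det(T_b|_{A_n}).$$
The eigenvalues of $G$ are at most $\tr G\le1$. By \eqref{eq:markov}, the coefficients of $f\in A_n$ in the monomials $z^\beta$ are at most $(Cn^2)^n\|f\|_\Delta$, and each $z^\beta$ has coordinates in $[0,1]$ in our basis. With \eqref{eq:L2}, this shows the eigenvalues of $G$ are at least $e^{-Cn\log n}$. Since $\dim A_n=O(n^{k-1})$, we get $\log\det G=O(n^k\log n)$.

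Up to terms of lower degree, the second-order part of $\cL_\Theta$ acts on $H_j$ as $-\binom j2$. The first-order part has trace $O(n^k)$ on $A_n$. So
$$\tr(\cL_\Theta|_{A_n})=-\sum_{j\le n}\binom j2\binom{j+k-2}{k-2}+O(n^k)=-\binom k2\binom{n+k-1}{k+1}+O(n^k).$$
By Liouville's formula, $\log\det(T_a|_{A_n})$ is the integral of this trace along the path from $a$ to $v$, and likewise for $b$.
\end{proof}

The next lemma is the central step. It lets one read off a history from the present backward, without knowing the sister population's history or the ancestral frequencies.

\begin{lemma}\label{lem:two}
Suppose two coalescent mixtures on $\{a,b\}$ give the same distribution $P$. Let their edges to $a$ have lengths $\tau,\bar\tau$ and histories $\Theta,\bar\Theta$. Then $\Theta=\bar\Theta$ almost everywhere on $[0,\min(\tau,\bar\tau)]$.
\end{lemma}

\begin{proof}
We first change variables to remove the substitution term from $\cL_\Theta$. Let $M(t)$ be the invertible Markov matrix with $\dot M=\Theta M$ and $M(0)=I$. For a polynomial $f$, define $f_t$ by $(T_a(t)f)(q)=f_t(qM(t))$. Now let $z$ denote the first $k-1$ coordinates of $qM(t)$. By the chain rule,
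$$\dot f_t=\frac12\sum_{i,l<k}\left(G_t^{il}(z)-z_iz_l\right)\partial_i\partial_lf_t,\qquad G_t^{il}(z)=\left(M(t)^T\diag(q)M(t)\right)_{il}.$$
Each $G_t^{il}$ is affine in $z$, with coefficients continuous in $t$. Write $\frac12\sum G^{il}_t\partial_i\partial_l=\Gamma_t^1+\Gamma_t^2$, where $\Gamma^j_t$ maps $H_n$ to $H_{n-j}$. The remaining operator $\frac12\sum z_iz_l\partial_i\partial_l$ acts on $H_n$ as $\binom n2$. In particular, if $f$ has leading form $h\in H_n$, then $f_t$ has leading form $e^{-\binom n2t}h$.

Next consider the space
$$W_n=\{f\in A_n:\E[f(q_a)g(q_b)]=0\text{ for all }g\in A_{n-1}\},$$
which depends only on $P$. Let $\Sigma$ and $\tilde\rho$ be the images of $\Delta$ and the root distribution $\rho$ under $q\mapsto qM(\tau)$. Since $T_b$ maps $A_{n-1}$ onto itself, \eqref{eq:pair} shows that $f\in W_n$ exactly when $f_\tau$ is orthogonal in $L^2(\tilde\rho)$ to all polynomials of degree less than $n$. So each $h\in H_n$ is the degree $n$ part of exactly one $f\in W_n$. For this $f$ and $j=1,2$, define
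$$S_n^j(t)h=\text{the degree $n-j$ part of }e^{\binom n2t}f_t .$$
The maps $S^j_n(0)$ depend only on $P$, and the equation for $f_t$ gives
\begin{equation}\label{eq:S}
\dot S_n^1=(n-1)S_n^1+\Gamma_t^1,\qquad \dot S_n^2=(2n-3)S_n^2+\Gamma^1_tS_n^1+\Gamma_t^2 .
\end{equation}

We claim the $S_n^j(t)$ are $\Sigma$-tame, uniformly in $t\in[0,\tau]$. The polynomial $\varphi=e^{\binom n2\tau}f_\tau$ has the least $L^2(\tilde\rho)$ norm among those with leading form $h$. By \eqref{eq:L2}, then, $\|\varphi\|_\Sigma\le Cn^C|h|_\Sigma$. Let $\mathcal E=\sum z_i\partial_i$. The polynomial $(n-\mathcal E)\varphi$ is $S^1_n(\tau)h$ plus terms of lower degree, and $\frac12(n-\mathcal E)(n-1-\mathcal E)\varphi$ is $S_n^2(\tau)h$ plus terms of lower degree. So \eqref{eq:markov} proves the claim at $t=\tau$. Solving \eqref{eq:S} backward from $\tau$,
$$S_n^1(t)=e^{-(n-1)(\tau-t)}S^1_n(\tau)-\int_t^\tau e^{-(n-1)(s-t)}\Gamma_s^1\,ds$$
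is uniformly tame. The corresponding formula for $S_n^2(t)$ shows that it is too.

Now compare the two models, with $t_*=\min(\tau,\bar\tau)$. Since $S^1_n(0)=\bar S^1_n(0)$, equation \eqref{eq:S} gives
$$\int_0^{t_*}e^{-(n-1)t}(\Gamma^1_t-\bar\Gamma_t^1)\,dt=e^{-(n-1)t_*}\left(S_n^1(t_*)-\bar S_n^1(t_*)\right).$$
By Lemma \ref{lem:trace}, the coefficients of the differential operator on the left are $O(n^Ce^{-nt_*})$. Lemma \ref{lem:laplace}, applied to each coefficient, yields $\Gamma^1_t=\bar\Gamma^1_t$ on $[0,t_*]$. Then $S_n^1=\bar S_n^1$ on this interval, so the middle terms of the second equation in \eqref{eq:S} agree, and
$$\int_0^{t_*}e^{-2nt}\,e^{3t}(\Gamma^2_t-\bar\Gamma_t^2)\,dt=e^{-(2n-3)t_*}\left(S_n^2(t_*)-\bar S_n^2(t_*)\right).$$
The same two lemmas yield $\Gamma^2_t=\bar\Gamma^2_t$. Thus $G_t=\bar G_t$ on $[0,t_*]$.

Finally, $G_t$ determines the rows of $M(t)$. The symmetric matrix $M^T(\diag(q)-q^Tq)M$ has zero row sums, so it vanishes whenever its leading $(k-1)\times(k-1)$ block does. Hence $G_t(z)=z^Tz$ holds exactly when $\diag(q)=q^Tq$, that is, when $qM(t)$ is a row of $M(t)$. It follows that $\bar M(t)M(t)^{-1}$ is a permutation matrix. It is continuous in $t$ and equals $I$ at $t=0$, so $M=\bar M$ on $[0,t_*]$. The claim follows from $\Theta=\dot MM^{-1}$.
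\end{proof}

\begin{thm}\label{thm:single}
Suppose two coalescent mixtures on $X$ have the same joint frequency spectra $F^{(n)}_{ab}$ for all $a\ne b$ and all $n$. Then:
\begin{enumerate}
\item They have the same unrooted species tree, with the same edge lengths in coalescent units.
\item Viewing both roots as points of this tree, the histories agree almost everywhere off the path joining the roots.
\item If both satisfy a clock, the roots coincide, so the histories agree on every edge.
\end{enumerate}
\end{thm}

\begin{proof}
Claim (1) follows from Lemma \ref{lem:logdet}, since a tree metric determines its tree \cite{SempleSteel}.

For (2), take a point inside an edge and off the path joining the roots. Both roots lie on the same side of it. Choose a taxon $b$ on that side and a taxon $a$ on the other. In both models the point lies strictly between $a$ and $\MRCA(a,b)$, so Lemma \ref{lem:two} applies to the models induced on $\{a,b\}$.

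For (3), suppose the roots $w,\bar w$ differ. Extend the path between them beyond $w$ to a leaf $a$, and beyond $\bar w$ to a leaf $b$. Let $L_a$ and $L_b$ be the integrals of $-\tr\Theta$ from $a$ to $w$ and from $b$ to $\bar w$. By (2), these are the same in both models. The first clock gives $L_a>L_b$, and the second gives $L_b>L_a$, a contradiction.
\end{proof}

\begin{remark}\label{rem:root}
Some assumption is needed to place the root. If $\Theta$ is constant over the tree and $\Theta_{il}$ depends only on $l$ for $i\neq l$, the Wright--Fisher diffusion is reversible with respect to a Dirichlet distribution. With that distribution at the root, moving the root does not change $P$.
\end{remark}

\begin{remark}\label{rem:infsites}
Recurrent mutation is essential. Under the infinite-sites model, the expected joint spectrum depends on the scaled mutation rate $\theta(t)$ on the pendant edge to $a$ only through the integrals $\int_0^{\tau_a}\theta(t)e^{-\binom j2t}dt$, $j\ge1$. By M\"untz's theorem \cite{BE95}, a nonzero bounded function is orthogonal to all these exponentials. As in \cite{MFP08}, adding a small multiple of it to $\theta$ changes the history but not the spectrum.
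\end{remark}

\section{Rare variants and the separation of classes}\label{sec:rare}

We now study samples in which all but a few individuals carry base 1. For $p\ge1$ and a multi-index $\alpha=(\alpha_2,\dots,\alpha_k)$, let
$$\phi_{p,\alpha}(q)=q_1^p\prod_{l\ge2}(pq_l)^{\alpha_l},\qquad w_\alpha(\theta)=\prod_{l\ge2}2\theta_l(2\theta_l+1)\cdots(2\theta_l+\alpha_l-1),$$
with empty products equal to 1. The $w_\alpha$ span all polynomials in $\theta=(\theta_2,\dots,\theta_k)$.

\begin{lemma}\label{lem:rare}
Consider an edge of length $\tau$ with operator $T$. Suppose the off-diagonal entries of $\Theta(t)$ lie in $[r/K,Kr]$, and the entries of $\Theta(t)-\Theta(0)$ are at most $Krt$ in absolute value. Let $\theta_l=\Theta_{1l}(0)$ and $\kappa=\sum_{l\ge2}\theta_l$. There is a continuous, strictly positive function $u$ on $\Delta$, depending only on the history of the edge, such that for every $R>0$:
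\begin{enumerate}
\item if $r\le R$, then $u=O(1)$ and $T\phi_{p,\alpha}=p^{-2\kappa}\left(w_\alpha(\theta)u+O(p^{-1/2})\right)$;
\item if $r\ge R$, then $T\phi_{p,\alpha}=O(p^{-R/K})$.
\end{enumerate}
The estimates are uniform on $\Delta$, with constants depending only on $k,K,\tau,R,\alpha$.
\end{lemma}

\begin{proof}
Fix the frequency vector at the top of the edge. Let $\xi_{p,\alpha}(t)$ be the expectation of $q_1^pq^\alpha$ at time $t$, and write $\xi_p=\xi_{p,0}$. Then $-\dot\xi_{p,\alpha}$ is the expectation of $\cL_{\Theta(t)}(q_1^pq^\alpha)$. For $\alpha=0$, equation \eqref{eq:gen} gives
\begin{equation}\label{eq:xi}
-\dot\xi_p=\lambda_p(t)(\xi_{p-1}-\xi_p)+p\,\Theta_{11}(t)\xi_p,\qquad \binom p2\le\lambda_p(t)\le\binom p2+Krp .
\end{equation}

We repeatedly use the following comparison principle, which follows from Gronwall's inequality by induction on $p$. Suppose $-\dot y_p\le B_py_{p-1}+B'_py_p$ for $p>p_0$, where $B_p(t)\ge0$ and $B'_p(t)$ are bounded in $t$. If $y_{p_0}\le0$ throughout a time interval, and all $y_p\le0$ at its upper end, then all $y_p\le0$ throughout. We also use the elementary bound
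\begin{equation}\label{eq:half}
\phi_{p,\alpha}\le Cq_1^{\lfloor p/2\rfloor}\quad\text{on }\Delta .
\end{equation}

\emph{Proof of (2).} Since $\xi_{p-1}\ge\xi_p$ and $\Theta_{11}\le-r/K$,
$$-\dot\xi_p\le\left(\tbinom p2+Krp\right)(\xi_{p-1}-\xi_p)-(pr/K)\,\xi_p .$$
For any $p_0\ge1$, the functions
$$e^{-p_0r(\tau-t)/K}+\prod_{i=p_0+1}^p\frac{i-1+2Kr}{i-1+2Kr+2r/K},\qquad p\ge p_0,$$
satisfy the reverse inequality, and are at least 1 when $p=p_0$ or $t=\tau$. They therefore bound $\xi_p(t)$. They decrease in $r$, so we may replace $r$ by $R$. Taking $p_0=\lceil\sqrt p\,\rceil$ gives $\xi_p(0)=O(p^{-R/K})$, and \eqref{eq:half} gives (2).

\emph{Proof of (1): size of the moments.} Let $\eta_{p,\alpha}=p^{2\kappa+|\alpha|}\xi_{p,\alpha}$ and $\eta_p=\eta_{p,0}$. With $\lambda_p'=\lambda_p(p/(p-1))^{2\kappa}$, equation \eqref{eq:xi} becomes
$$-\dot\eta_p=\lambda'_p(\eta_{p-1}-\eta_p)+V_p\eta_p,\qquad V_p=\lambda_p'-\lambda_p+p\,\Theta_{11}(t)=O(1+pt).$$
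Let $h_p=t\sqrt p-20/\sqrt p$. The increment $d_p=h_p-h_{p-1}$ tends to $0$ uniformly in $t$, and is at least $t/(2\sqrt p)+10p^{-3/2}$. So for $p$ beyond some $p_0$,
$$\lambda'_p(e^{d_p}-1)\ge\lambda_p'(1-e^{-d_p})\ge0.4\,p^2d_p\ge\sqrt p+|V_p| .$$
This says that $e^{h_p}$ is a supersolution of the equation for $\eta_p$, and $e^{-h_p}$ a subsolution. Since $\eta_p\le p^{2\kappa}$, comparison on $[0,\tau]$ gives $\eta_p=O(e^{t\sqrt p})$.

For a lower bound, Lemma \ref{lem:thick} gives $\xi_p(\tau/2)\ge cp^{-C}$, and \eqref{eq:xi} then bounds $\xi_{p_0}$ below on $[0,\tau/2]$. Comparison on that interval gives
\begin{equation}\label{eq:pos}
\liminf_{p\to\infty}\eta_p(0)>0 .
\end{equation}
This bound need not be uniform in $r$. From the upper bound, \eqref{eq:half}, and the identity $\xi_{p-1,\alpha}-\xi_{p,\alpha}=\sum_{l\ge2}\xi_{p-1,\alpha+e_l}$, we obtain
\begin{equation}\label{eq:apriori}
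\eta_{p,\alpha}=O(e^{t\sqrt p}),\qquad \eta_{p-1,\alpha}-\eta_{p,\alpha}=O(p^{-1}e^{t\sqrt p}).
\end{equation}

\emph{Ratios of the moments.} Put $s_l=\alpha_l(\alpha_l-1+2\theta_l)$. Apply \eqref{eq:gen} to $q_1^pq^\alpha$, replace $\Theta(t)$ by $\Theta(0)+O(t)$, and use \eqref{eq:apriori}. The result is
$$-\dot\xi_{p,\alpha}=\binom p2(\xi_{p-1,\alpha}-\xi_{p,\alpha})-p(|\alpha|+\kappa)\xi_{p,\alpha}+\frac12\sum_ls_l\,\xi_{p,\alpha-e_l}+O\!\left(\frac{(1+pt)e^{t\sqrt p}}{p^{2\kappa+|\alpha|}}\right).$$
Multiplying by $p^{2\kappa+|\alpha|}$ and using \eqref{eq:apriori} again,
\begin{equation}\label{eq:eta}
-\dot\eta_{p,\alpha}=\binom p2(\eta_{p-1,\alpha}-\eta_{p,\alpha})-\frac{p|\alpha|}2\eta_{p,\alpha}+\frac p2\sum_ls_l\,\eta_{p,\alpha-e_l}+O\!\left((1+pt)e^{t\sqrt p}\right).
\end{equation}
Since $\sum_ls_lw_{\alpha-e_l}=|\alpha|w_\alpha$, the differences $\zeta_{p,\alpha}=\eta_{p,\alpha}-w_\alpha\eta_p$ also satisfy \eqref{eq:eta}.

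Let $\psi_p=p^{-1/2}e^{pt/8}$. We show $\zeta_{p,\alpha}=O(\psi_p)$ by induction on $|\alpha|$, starting from $\zeta_{p,0}=0$. For $|\alpha|\ge1$, the last two terms in the equation for $\zeta_{p,\alpha}$ are $O(p\psi_p)$ by the inductive hypothesis. On the other hand, $\psi_{p-1}-\psi_p\le\psi_p/(2(p-1))$, so
$$-\dot\psi_p-\binom p2(\psi_{p-1}-\psi_p)+\frac{p|\alpha|}2\psi_p\ge\left(-\frac18-\frac14+\frac12\right)p\psi_p=\frac{p\psi_p}8 .$$
By \eqref{eq:apriori}, $\zeta_{p,\alpha}=O(\psi_p)$ when $p=1$ or $t=\tau$. Comparing $\pm\zeta_{p,\alpha}$ with a large multiple of $\psi_p$ completes the induction. At $t=0$ we have shown
\begin{equation}\label{eq:ratio}
\eta_{p,\alpha}(0)=w_\alpha\eta_p(0)+O(p^{-1/2}).
\end{equation}

\emph{Convergence.} At $t=0$, equation \eqref{eq:ratio} with $\alpha=e_l$ gives
$$\xi_p-\xi_{p+1}=\sum_{l\ge2}\xi_{p,e_l}=p^{-2\kappa-1}\left(2\kappa\eta_p+O(p^{-1/2})\right).$$
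Hence $\eta_{p+1}(0)-\eta_p(0)=O(p^{-3/2})$. So the polynomials $\eta_p(0)=p^{2\kappa}Tq_1^p$ converge uniformly on $\Delta$ to a continuous function $u$, with error $O(p^{-1/2})$. It is positive by \eqref{eq:pos}, and \eqref{eq:ratio} gives (1).
\end{proof}

For the rest of this section, fix two $m$-determined mixtures on $X$ with the same distribution $P$. Fix also distinct taxa $o_1,\dots,o_m$. In each mixture, relabel the class $Q$ by
$$x=(x_1,\dots,x_m),\qquad x_i=\text{the off-diagonal part of row $i$ of }c_{o_i}Q .$$
Since $x$ determines $Q$ almost surely, we may regard $\nu$ and $\bar\nu$ as distributions of $x$. Write $P_x$ and $\E_x$ for the distribution and expectation in class $x$. Let $|x|$ be twice the sum of the entries of $x$. By (M1) and (M2), $|x|/r$ is bounded above and bounded away from zero.

For distinct taxa $a_1,\dots,a_m$, with parent nodes $v_i$, let
$$U_x=\prod_{i=1}^mu_{x,i}(q_{v_i}).$$
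Here $u_{x,i}$ is the function of Lemma \ref{lem:rare} for the pendant edge to $a_i$ in class $x$, with base $i$ in the role of base 1. The next lemma says that $P$ determines each of the slowest classes separately, but reweighted by $U_x$.

\begin{lemma}\label{lem:select}
Suppose the ratios $\gamma_i=c_{o_i}/c_{a_i}$ are the same in both mixtures, and $0<\delta\le\frac12\min_i\gamma_i$. Suppose that for some $b\ge0$,
$$\int_{|x|\ge b}P_x\,d\nu=\int_{|x|\ge b}\bar P_x\,d\bar\nu .$$
Then $\nu$ and $\bar\nu$ have the same null sets in $J=\{b\le|x|<b+\delta\}$. With $h=d\bar\nu/d\nu$ on $J$, for almost every $x\in J$,
$$\E_x[U_xF]=h(x)\,\bar\E_x[\bar U_xF]$$
for all continuous functions $F$ of the frequency vectors of the taxa other than the $a_i$.
\end{lemma}

\begin{proof}
Choose multi-indices $\alpha^1,\dots,\alpha^m$. For $s>0$ let $p_i=\lceil e^{\gamma_is}\rceil$ and $\Phi_s=\prod_i\phi_{p_i,\alpha^i}(q_{a_i})$, with base $i$ in the role of base 1 in the $i$th factor. The off-diagonal part of row $i$ of $c_{a_i}Q$ is $x_i/\gamma_i$. Conditioning on all nodes other than the $a_i$, Lemma \ref{lem:rare}(1) gives
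$$\E_x[\Phi_sF]=e^{-s|x|}\left(w(x)\,\E_x[U_xF]+O(e^{-\delta s})\right),\qquad w(x)=\prod_iw_{\alpha^i}(x_i/\gamma_i),$$
uniformly over classes with $r\le R$. Take $R$ large enough that, in both mixtures, this includes all classes in $J$, and Lemma \ref{lem:rare}(2) gives $\E_x[\Phi_sF]=O(e^{-(b+\delta)s})$ uniformly over the classes with $r>R$.

Let $\lambda$ be the difference of the measures $\E_x[U_xF]\,d\nu$ and $\bar\E_x[\bar U_xF]\,d\bar\nu$, each restricted to the classes with $|x|\ge b$ and $r\le R$. It is finite and has bounded support. By hypothesis,
$$\int e^{-s(|x|-b)}w(x)\,d\lambda=O(e^{-\delta s}).$$
Applying Lemma \ref{lem:laplace} to the image of $w\,d\lambda$ under $x\mapsto|x|-b$ shows that $\int_Jw\,d\lambda=0$. The functions $w$ span all polynomials in $x$, and $J$ is bounded, so $\lambda$ vanishes on $J$. Taking $F=1$ gives the claim on null sets, since $U_x$ and $\bar U_x$ are positive. Letting $F$ run through a countable dense set gives the rest.
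\end{proof}

To remove the weight $U_x$, we apply Lemma \ref{lem:select} twice, first with taxa outside a clade and then with taxa inside it.

\begin{lemma}\label{lem:peel}
Suppose $Y$ is a clade of both species trees, with at least two taxa and containing none of the $o_i$.
\begin{enumerate}
\item The two mixtures induce the same unrooted tree on $Y$, with the same edge lengths.
\item Suppose also that $Z\subseteq Y$ is a clade of both trees with more than $m$ taxa, and that either $Z\ne Y$ or every class of both mixtures satisfies a clock. Then $\nu=\bar\nu$, and $P_x=\bar P_x$ for almost every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=\min_ac_a/(2\max_ac_a)$. Suppose that $\nu=\bar\nu$ and $P_x=\bar P_x$ almost everywhere on $\{|x|<b\}$. The hypothesis on $b$ in Lemma \ref{lem:select} then holds. Let $J=\{b\le|x|<b+\delta\}$.

First apply that lemma with $a_i=o_i$, so $\gamma_i=1$. For almost every $x\in J$, the two models for class $x$, reweighted by $U_x$ and $\bar U_x$ and normalized, give the same distribution on the taxa in $Y$. Given the frequency vector at $\MRCA(Y)$, the process below that node is independent of $U_x$. So on $Y$ the reweighting only multiplies the distribution at $\MRCA(Y)$ by a density bounded away from zero, and this distribution remains thick. Thus Theorem \ref{thm:single} applies on $Y$, with the original lengths and histories of class $x$.

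For (1), take $b$ to be the infimum of $|x|$ on the support of $\nu+\bar\nu$. The supposition on $\{|x|<b\}$ is then vacuous and $J$ is not null, so Theorem \ref{thm:single}(1) gives the claim.

For (2), we show that $\nu=\bar\nu$ and $P_x=\bar P_x$ on $J$. Induction over $b=0,\delta,2\delta,\dots$ then finishes the proof. We may assume $J$ is not null. For almost every $x\in J$, the two models for class $x$ have the same rooted tree, lengths, and histories below $v=\MRCA(Z)$. If $Z\ne Y$ this follows from Theorem \ref{thm:single}(2), since the path between the two roots of $Y$ contains no edge below $v$. Otherwise it follows from Theorem \ref{thm:single}(3).

Choose distinct taxa $a_0,a_1,\dots,a_m\in Z$. The histories on their pendant edges agree, so by (M2) the ratios $c_{o_i}/c_{a_i}$ are the same in both mixtures, as are the functions $u_{x,i}$. Apply Lemma \ref{lem:select} with $a_1,\dots,a_m$ and $F=g(q_{a_0})H$, where $H$ is a continuous function of the frequency vectors of the taxa outside $Z$. Conditioning on $q_v$,
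$$\E_x[(\Psi g)(q_v)H]=h(x)\,\bar\E_x[(\Psi g)(q_v)H],\qquad(\Psi g)(q_v)=\E_x[U_x\,g(q_{a_0})\mid q_v],$$
with the same operator $\Psi$ on both sides.

Now $\Psi$ is a composition of the edge operators on the path from $v$ to $a_0$ with multiplications by strictly positive continuous functions, one for each node on that path. All of these are bounded with dense range in $C(\Delta)$, so $\Psi$ has dense range. Therefore
$$\E_x[f(q_v)H]=h(x)\,\bar\E_x[f(q_v)H]$$
for all continuous $f$ and $H$. Taking $f=H=1$ gives $h(x)=1$. The joint distribution of $q_v$ and the taxa outside $Z$ is then the same in both models. Since the process below $v$ is also the same, $P_x=\bar P_x$.
\end{proof}

\section{Main result for ultrametric species trees}\label{sec:ultra}

Call a mixture \emph{ultrametric} if it has the form of the model $\mathcal M$ of \cite{ALR19}, with a general distribution of classes. That is, $\sigma$ is ultrametric in generations, and each $Q$ is time-reversible. At $g$ generations before the present, class $Q$ has rate matrix $\mu_Q(g)Q$ in every population, where $\mu_Q(0)=1$. The population above the root has bounded size, and the base at the root of a gene tree has the stationary distribution of $Q$.

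\begin{thm}\label{thm:ultra}
For $m$-determined ultrametric mixtures on at least $3m$ taxa, the following are identifiable:
\begin{enumerate}
\item the rooted species tree, with all edge lengths in coalescent units;
\item the distribution $\nu$ of rate matrices, up to a common rescaling;
\item the history $\Theta^Q_e$ on every edge $e$ below the root, for $\nu$-almost every $Q$.
\end{enumerate}
In particular, $3k$ taxa always suffice, and three suffice for a single rate matrix with an arbitrary distribution of rates across sites.
\end{thm}

\begin{proof}
Consider two such mixtures with the same $P$. For a rooted triple $((a,b),c)$ and any one class, $F^{(1)}_{ac}=F^{(1)}_{bc}$, and $F^{(1)}_{ab}-F^{(1)}_{ac}$ is positive semidefinite and nonzero by \cite[Lemma 5]{ALR19}. Integrating over classes gives $\tr F^{(1)}_{ab}>\tr F^{(1)}_{ac}=\tr F^{(1)}_{bc}$. So the two mixtures have the same rooted triples, and hence the same rooted topology.

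Let $Y$ be a minimal clade with more than $m$ taxa. Its two child clades have at most $m$ taxa each, so at least $m$ taxa lie outside $Y$. Choose the $o_i$ among them. Every class satisfies a clock, so Lemma \ref{lem:peel}(2) applies with $Z=Y$. It shows that the label $x$ has the same distribution in both mixtures, and that $P_x=\bar P_x$ for almost every $x$.

Theorem \ref{thm:single} now shows that class $x$ has the same lengths and histories on all edges in both mixtures. By (M2), for any fixed taxon $a$ the matrices $Q$ and $\bar Q$ with label $x$ satisfy $c_aQ=\bar c_a\bar Q$. This gives the common rescaling in (2).
\end{proof}

If rates per generation are constant in time, then $\Theta_e^Q=N_eQ$. In that case the theorem identifies all speciation times in generations and all population size functions below the root, up to one common factor.

\section{Non-ultrametric species trees}\label{sec:nonultra}

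We return to the general mixtures of Section \ref{subsec:models}. Generation times and rates may now differ among edges, and differently for each class, and substitution need not be reversible. In place of a clock we use outgroups. To say that a set of taxa is a \emph{known clade} means that the model is restricted to species trees having that clade.

\begin{thm}\label{thm:nonultra}
Consider $m$-determined mixtures with a known clade $Y$ of at least two taxa, and at least $m$ taxa outside it.
\begin{enumerate}
\item The unrooted species tree on $Y$, with its edge lengths in coalescent units, is identifiable.
\item Suppose a clade $Z\subsetneq Y$ with more than $m$ taxa is also known. Then the following are identifiable: the unrooted tree on $X$ and the rooted tree on $Y$, with their edge lengths; the distribution $\nu$, up to a common rescaling; and, for $\nu$-almost every $Q$, the history $\Theta_e^Q$ on every edge below $\MRCA(Y)$.
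\end{enumerate}
\end{thm}

\begin{proof}
Take two such mixtures with the same $P$, and choose the $o_i$ outside $Y$. Claim (1) is Lemma \ref{lem:peel}(1).

For (2), Lemma \ref{lem:peel}(2) shows that $x$ has the same distribution in both mixtures, with $P_x=\bar P_x$ for almost every $x$. Apply Theorem \ref{thm:single} on $X$. Since $Y$ is a proper clade of both trees, the path joining the two roots contains no edge below $\MRCA(Y)$. The histories therefore agree on all those edges. As before, (M2) for a fixed $a\in Y$ gives $c_aQ=\bar c_a\bar Q$.
\end{proof}

For example, \cite[Example 11]{ALR19} mixes the rate matrices $Q$ and $20Q$ on a non-ultrametric 4-taxon tree, and finds that log-det distances favor the wrong quartet. That mixture is $1$-determined. With population samples and one outgroup, its unrooted tree and edge lengths are identifiable, even among models with arbitrary rate distributions and population histories. A second, more distant outgroup identifies the rate distribution and the histories as well.

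\begin{remark}
A class of invariable sites may be added in Theorems \ref{thm:ultra} and \ref{thm:nonultra}. By Lemma \ref{lem:rare}, no other class gives positive probability to the event that $q_a$ is a vertex of $\Delta$. The invariable component of $P$ can thus be identified and removed first.
\end{remark}

\section{Discussion}\label{sec:disc}

The population functions and substitution classes that \cite{ALR19} treats as nuisance parameters are themselves determined by site pattern frequencies, once many individuals are sampled per species. Two features that are often regarded as complications supply the information. Recurrent mutation removes the obstruction of \cite{MFP08}. Polymorphism within species reveals the substitution process at a site, which is what allows mixtures to be handled without a clock.

These are identifiability results, and they use all sample sizes. No fixed sample size could determine an arbitrary history, since it gives only finitely many probabilities. We have not given bounds on the amount of data needed for estimation. The operator for an edge of length $\tau$ shrinks leading forms of degree $n$ by a factor of about $e^{-\binom n2\tau}$, and our arguments invert Laplace transforms, so we expect nonparametric estimation to be very slow. Even parametric estimation from a frequency spectrum can be slow \cite{TS15}. What the theorems do guarantee is that no submodel, whether it uses piecewise constant sizes, gamma rates, or finitely many matrices, has an ambiguity in these parameters that survives all sample sizes.

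Some questions remain open. We do not know whether the history above the root is identifiable, or equivalently whether one species can suffice under recurrent mutation. For mixtures without a clock we assume known outgroups. Remark \ref{rem:root} shows that some such information is needed to place the root, but it may not be needed for the unrooted tree. We also assume that classes are distinguished by their present-day rate matrices, which excludes classes that differed only in the past. Finally, our arguments use the independence of populations after they split, so gene flow would require new ideas.

\end{document}
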